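# On the Noise Tolerance of Adversarial Losses: An Exact Phase Transition for Discriminative Adversarial Networks via Displacement Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial losses are widely used to train deterministic predictors, and Dong and Yang proposed ranking them by the error rate of the classifier they produce. We study two questions behind this proposal: 1) When does minimizing an adversarial loss yield the Bayes classifier? 2) How does the answer depend on the output activation functions? Both answers are governed by a ratio $\rho$ between the Lipschitz constants of the generator and the discriminator.

For log-concave inputs, we prove that the Wasserstein loss amplifies label noise from $\eta$ to at most $\eta^{1/\rho}$, in every dimension and for general output spaces. The $d$-dimensional form of this bound is sharp. It gives an exact phase transition for every binary problem whose inputs have a density. At high resolution, the Wasserstein and hinge losses recover the Bayes label where the noise is below $(1+\rho(2^{1/d}-1))^{-d}$, and predict the other label on a positive fraction of every region where it is above.

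For the classic and least squares losses, and all losses of their type, we find the exact asymptotics of the tolerated noise. The classic loss tolerates more noise than the hinge loss when $\rho$ is slightly above one, and less by a factor exponential in $d$ when $\rho$ is large. As $\rho\to\infty$, all these losses approach the error of the nearest-neighbor rule.

## 1 Introduction

A discriminative adversarial network (DAN) trains a classifier $G$ against a discriminator that tries to tell real pairs $(X,Y)$ from predicted pairs $(X,G(X))$ (dos Santos et al., 2017). The same construction is used in segmentation and image translation (Luc et al., 2016; Isola et al., 2017). Dong and Yang (2019) gave conditions under which an adversarial loss behaves like a divergence. They then compared 168 losses by the error rates of DANs and found no overall winner.

Their theory does not determine what a DAN learns. A divergence is minimized when the two distributions agree, but a deterministic classifier cannot reproduce noisy labels. It may output the most likely label. It may instead imitate the noise, by alternating between labels faster than the discriminator can resolve. This leads to two questions.

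**Question 1.** When does minimizing an adversarial loss yield the Bayes classifier?

**Question 2.** How does the answer depend on the output activation functions?

For Question 1, let $\rho$ measure how much faster the generator may vary with the input than the discriminator. When $\rho\le1$, the Wasserstein loss is an ordinary supervised loss. When $\rho>1$, it couples the predictions at different inputs, and the usual pointwise analysis of surrogate losses no longer applies. We control this coupling by a sharp inequality for approximating a Lipschitz function by one with a smaller constant. It yields a nonasymptotic recovery guarantee (Theorem 1), the exact boundary between recovery and imitation of noise (Theorem 2), and the exact noise tolerance for any number of classes (Theorem 3).

For Question 2, we distinguish losses whose $\Psi$-landscape, in the sense of Dong and Yang, has a segment of saddle points from those with an isolated one. We compute the asymptotic noise tolerance of the second type, and show that the tolerance curves of the classic and hinge losses cross (Theorem 4). Thus their ranking can reverse even with unlimited data and exact optimization. Theorem 5 identifies the common limit of both types as $\rho\to\infty$.

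## 2 Related Work

Consistency is well understood for losses that are averages over labeled examples (Bartlett et al., 2006). In particular, the absolute error is robust to label noise (Ghosh et al., 2017). An adversarial loss with a regularized discriminator is generally not such an average.

With linear activations, our loss is the joint-distribution transport loss of Courty et al. (2017), in the case of no domain shift. Damodaran et al. (2020) used an entropic version for learning with noisy labels. Lesieur et al. (2020) examined why conditional Wasserstein training may not improve on a supervised loss when the target is deterministic. Qin et al. (2020) argued that strong Lipschitz regularization makes the choice of activation functions nearly irrelevant. Theorem 4 exhibits a difference that persists for every positive Lipschitz constant.

The closest theoretical result is that of Ohayon et al. (2024). They proved that a deterministic predictor must have a large Lipschitz constant if its joint law with the input is close to the true one. This complements the perception–distortion tradeoff of Blau and Michaeli (2018). These results describe predictors that already match the distribution well. They do not say when minimizers of the loss begin to leave the optimal prediction. To our knowledge, neither that threshold nor its dependence on the activation functions was known.

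Our main tool is McCann's (1997) displacement interpolation. Theorem 5 uses the classical idea of replacing randomization by a fine partition of a nonatomic space (Dvoretzky et al., 1951).

## 3 Background

### 3.1 Adversarial losses for classification

For output activation functions $f$ and $g$, the minimax DAN loss is

$$L(G)=\sup_D\ \mathbb E f(D(X,Y))+\mathbb E g(D(X,G(X))). \tag{1}$$

Dong and Yang study a pair $(f,g)$ through $\Psi(\gamma,u)=\gamma f(u)+(1-\gamma)g(u)$. If $f(u)=-g(u)=u$ and $D$ ranges over 1-Lipschitz functions, Kantorovich–Rubinstein duality identifies (1) with the transport distance $W_1$ between the two joint laws.

### 3.2 Displacement interpolation

Let $a>1$, and let $p_0,p_1$ be densities on $\mathbb R^d$ with equal mass and finite $a$-th moments. The optimal plan for the cost $|x-x'|^a$ is given by a map $T$. For $0<s<1$, the map $T_s=(1-s)\mathrm{id}+sT$ pushes $p_0$ to a density $p_s$ satisfying

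$$p_s(T_sx)^{-1/d}\ge(1-s)\,p_0(x)^{-1/d}+s\,p_1(Tx)^{-1/d} \tag{2}$$

for $p_0$-almost every $x$. See McCann (1997) for $a=2$, and Ambrosio et al. (2008, Theorems 6.2.4 and 6.2.7 and the proof of Proposition 9.3.9) in general.

## 4 Theoretical Results

All proofs are in Appendix A. We write $\omega_d$ for the volume of the unit ball in $\mathbb R^d$.

### 4.1 Formulation

The input $X\in\mathbb R^d$ has law $\mu$ with density $p$. The label $Y$ is a vertex of the probability simplex $\Delta\subset\mathbb R^K$, where $K\ge2$ and $\|y-y'\|=\frac12\sum_j|y_j-y'_j|$. Let $q(x)=\mathbb E[Y\mid X=x]$, let $F(x)$ be a most likely label, and let

$$\nu(x)=1-\max_jq_j(x)$$

be the *noise*. The error of a generator $G:\mathbb R^d\to\Delta$ is $\operatorname{err}(G)=\mathbb E\|G(X)-Y\|$. This is the error rate of a label drawn from $G(X)$, and its minimum is the Bayes error $\mathbb E\nu$. When $K=2$, we identify $\Delta$ with $[0,1]$.

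Fix $b>0$ and a *resolution* $k>0$. Generators are $\rho k$-Lipschitz. Discriminators are bounded and satisfy

$$|D(x,y)-D(x',y')|\le b\,\big(k|x-x'|+\|y-y'\|\big). \tag{3}$$

We denote the resulting loss (1) by $L_k$.

The functions $f,g$ are concave. Shifting their argument, adding constants and multiplying both by one positive number does not change the minimizers. We use this to normalize

$$f(0)=g(0)=0,\qquad f(u)\le u,\qquad g(u)\le-u. \tag{4}$$

We also make $f$ nondecreasing and $g$ nonincreasing, by holding each constant beyond its maximizer. This leaves $L_k$ unchanged, since clipping $D$ to the interval between the two maximizers improves both terms.

We call the pair **flat** if $f(u)=-g(u)=u$ on an interval $[v,v+b]$. By concavity we may take $v\in[-b,0]$. We call it **curved** if $f,g$ are differentiable and both inequalities in (4) are strict for $u\ne0$. The function $\Psi(\frac12,\cdot)$ has a segment of maximizers in the first case and a single maximizer in the second.

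**Table 1.** The pairs $(f,g)$ tabulated by Dong and Yang, after normalization.

| Loss | $f(u)$ | $g(u)$ | Type |
|---|---|---|---|
| Wasserstein | $u$ | $-u$ | flat |
| Asymmetric | $\min(u,0)$ | $-u$ | flat |
| Hinge | $\min(u,1)$ | $f(-u)$ | flat if $b\le2$ |
| Absolute | $\min(u,\frac12)$ | $f(-u)$ | flat if $b\le1$ |
| Classic | $2\log\frac{2}{1+e^{-u}}$ | $f(-u)$ | curved |
| Least squares | $\frac14-(\frac12-u)_+^2$ | $f(-u)$ | curved |

### 4.2 A desirable property for adversarial losses

The Bayes classifier is usually discontinuous, so we let $k\to\infty$ with $\rho$ fixed. A family of generators $(G_k)$ is *near-optimal* if $L_k(G_k)-\inf_GL_k(G)\to0$.

**Property 1 (Consistency).** Every near-optimal family satisfies $\operatorname{err}(G_k)\to\mathbb E\nu$.

The *breakdown point* $\eta^*(\rho)$ is the supremum of those $\eta\in[0,\frac12)$ for which Property 1 holds whenever $X$ has a density and $\nu\le\eta$ almost surely.

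For a flat pair and $\rho\le1$, the discriminator $v+b\|y-G(x)\|$ and (4) show that $L_k(G)=b\operatorname{err}(G)$. Property 1 then always holds. From now on, $\rho\ge1$.

### 4.3 The amplification function

Define

$$\alpha_\rho(\eta)=\Big(1+\frac{\eta^{-1/d}-1}{\rho}\Big)^{-d},\qquad \eta_0(\rho)=\big(1+\rho(2^{1/d}-1)\big)^{-d},$$

with $\alpha_\rho(0)=0$. Then $\eta\le\alpha_\rho(\eta)\le\eta^{1/\rho}$ and $\alpha_\rho(\eta_0)=\frac12$. As $d\to\infty$, these functions tend to $\eta^{1/\rho}$ and $2^{-\rho}$.

If $Y$ differs from a target $F(X)$ with conditional probability at most $\eta$, the supervised loss $\mathbb E\operatorname{dist}(G(X),Y)$ exceeds that of $F$ by at least $(1-2\eta)\,\mathbb E\operatorname{dist}(G,F)$. The Wasserstein loss obeys the same bound with amplified noise. This holds at finite resolution, and for regression and structured outputs as well.

**Theorem 1 (Noise amplification).** Let $Y$ take values in a bounded separable metric space. Let $L_k$ be the Wasserstein loss with $b=1$ and this metric on outputs. Suppose that $F$ is $\Lambda_0$-Lipschitz with $\Lambda_0<k$, and that $\Pr(Y\ne F(X)\mid X)\le\eta$. Let $G$ be $\Lambda$-Lipschitz, and put $\rho=\max\{1,(\Lambda+\Lambda_0)/(k-\Lambda_0)\}$. If $X$ has a log-concave density, then

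$$L_k(G)-L_k(F)\ge(1-2\eta^{1/\rho})\ \mathbb E\operatorname{dist}(G(X),F(X)).$$

If $X$ is uniform on a convex body, $\eta^{1/\rho}$ may be replaced by $\alpha_\rho(\eta)$. This constant is sharp for every $d$, $\rho$ and $0<\eta\le\frac12$.

In particular, if $\Lambda\ge\Lambda_0$ and $\eta<2^{-\rho}$, the target $F$ is the unique minimizer among $\Lambda$-Lipschitz maps, whatever the corrupted outputs are.

### 4.4 Necessary and sufficient conditions for consistency

At high resolution, no assumption on the shape of the density is needed, and the threshold acts separately at each input.

**Theorem 2 (Exact phase transition).** Let $(f,g)$ be flat, let $K=2$, and let $X$ have any density. Every near-optimal family has the following properties.

(a) $\displaystyle\int_{\{\nu<\eta_0(\rho)\}}|G_k-F|\,d\mu\to0$.

(b) Put $c_0=\omega_d/((d+1)(2\rho)^d)$. For every measurable $A\subset\{\nu>\eta_0(\rho)\}$,

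$$\liminf_k\int_A|G_k-F|\,d\mu\ge c_0\,\mu(A),$$

$$\liminf_k\ \mu\big(A\cap\{|G_k-F|>\tfrac12\}\big)\ge c_0\int_A\big(2\alpha_\rho(\nu)-1\big)\,d\mu.$$

The first bound in (b) does not shrink as $\nu\downarrow\eta_0$, so the transition is discontinuous. The second shows that rounding the output does not remove the errors.

If $\nu\ne\eta_0$ almost surely, Property 1 therefore holds **if and only if** $\mu(\eta_0<\nu<\frac12)=0$. For example, it fails at every $\rho>1$ for two Gaussian classes with distinct means and a common covariance.

**Theorem 3 (Breakdown point of flat losses).** For every flat pair and every $K$,

$$\eta^*(\rho)=\big(1+\rho(2^{1/d}-1)\big)^{-d}.$$

For the Wasserstein loss, suppose that the sum of the two distances in (3) is replaced by any $\ell^r$ combination of them, such as the Euclidean one. Then

$$16^{-\rho}\le\big(1+2\rho(4^{1/d}-1)\big)^{-d}\le\eta^*(\rho)\le\eta_0(\rho).$$

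### 4.5 Comparing output activation functions

For a curved pair, $h\in[0,1]$ and $t\in[0,2]$, define

$$\Gamma(h,t)=g\big(b\max(-h,h-t)\big),\qquad \Theta(t)=f(b)-f(b-bt).$$

For compactly supported $H:\mathbb R^d\to[0,1]$, put

$$N_H(t)=\int\Gamma(H(x),t)\,dx,\qquad M(t)=\int\Theta\big((t-|x|)_+\big)\,dx.$$

Here $H$ represents an island of wrong predictions. If the discriminator lowers its score for the wrong label by $bt$ on the island, it earns $N_H(t)$ there. It pays $M(t)$ per unit of noise on the noisy examples nearby. With $H_r(x)=\min\{1,(r-|x|)_+\}$, let

$$\kappa=\sup\Big\{\lambda\ge0:\ \max_{0\le t\le2}\big[N_{H_r}(t)-\lambda M(t)\big]\ge0\ \text{ for all }r>0\Big\}.$$

By radial symmetry, this constant involves only one-dimensional integrals of $f$ and $g$.

**Theorem 4 (Breakdown point of curved losses).** For every curved pair and every $K$:

(a) There is $\rho_0>1$, depending only on $f,g,b$, such that $\eta^*(\rho)=\frac12$ for $1\le\rho\le\rho_0$.

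(b) $0<\kappa<\infty$ and $\displaystyle\lim_{\rho\to\infty}\rho^d\,\eta^*(\rho)=\kappa$.

(c) If $f'(b)>0$, then $\displaystyle\lim_{\rho\to\infty}\frac{\eta^*(\rho)}{\eta_0(\rho)}\le\frac{2^{-d}}{f'(b)}$.

For $1<\rho\le\rho_0$, a curved loss thus tolerates strictly more noise than every flat loss. For large $\rho$, the order is reversed whenever $2^df'(b)>1$. For the classic loss, the bound in (c) is $2^{-d-1}(1+e^b)$.

### 4.6 The limit of steep generators

Let $\operatorname{err}_{\rm NN}=1-\mathbb E\sum_jq_j(X)^2$. This is the asymptotic error of the nearest-neighbor rule (Cover and Hart, 1967), and can be almost twice the Bayes error.

**Theorem 5 (Nearest-neighbor limit).** For every flat or curved pair there is a function $\varepsilon(\rho)\to0$ as $\rho\to\infty$, independent of $d$ and the distribution, such that every near-optimal family satisfies

$$\limsup_k|\operatorname{err}(G_k)-\operatorname{err}_{\rm NN}|\le\varepsilon(\rho),\qquad \limsup_k\mathbb E\big[1-\max_jG_{k,j}(X)\big]\le\varepsilon(\rho).$$

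For flat pairs one can take $\varepsilon(\rho)=3\sqrt{K/\rho}$.

Enlarging the generator class therefore improves the match between the joint distributions while moving the error from the Bayes rate to the nearest-neighbor rate. With noisy labels, a lower DAN error rate need not indicate better distribution matching.

### 4.7 Limitations of the theoretical results

We analyze near-minimizers of the population minimax loss over full Lipschitz classes. Training dynamics, soft gradient penalties, and nonsaturating and relativistic objectives are not covered. MNIST has very little label noise, and we do not claim to explain the individual error rates that Dong and Yang report.

The pointwise boundary in Theorem 2 is for two classes, and $c_0$ is not optimized. For curved losses, $\eta^*(\rho)$ remains undetermined at intermediate $\rho$. For the Euclidean constraint we have only the bounds in Theorem 3.

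## 5 Conclusion

A Lipschitz-regularized adversarial loss recovers the Bayes classifier up to a critical noise level, beyond which its minimizers imitate the noise. We determined this level exactly for flat losses and asymptotically for curved ones. The regularization sets its order of decay in $\rho$. The output activation functions change the leading constant by a factor that can be exponential in the dimension, and neither type is uniformly better.

## A Proofs of Theorems

We use two standard devices.

*Gluing.* Functions with a fixed bounded range that are $k$-Lipschitz on finitely many fixed disjoint compact sets are jointly $k$-Lipschitz once $k$ is large. They extend to the whole space by McShane's theorem and clipping. The same holds for discriminators on such sets times $\Delta$.

*Step approximation.* For $\varepsilon>0$, there are finitely many disjoint closed cubes and functions $p',\nu',F'$, constant on each cube, such that $p'=0$ off the cubes, $\nu'\le\operatorname{ess\,sup}\nu$, and

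$$\int|p-p'|+\int p'\big(|\nu-\nu'|+\mathbf 1_{F\ne F'}\big)\le\varepsilon .$$

### A.1 Two approximation lemmas

**Lemma 1 (Sharp Lipschitz approximation).** Let $0\le\eta\le1$. Let $\mu$ be uniform on a convex body and $\alpha=\alpha_\rho(\eta)$, or let $\mu$ have a log-concave density and $\alpha=\eta^{1/\rho}$. For every bounded $\rho$-Lipschitz $H\ge0$, there is a 1-Lipschitz $\theta$ with $0\le\theta\le\sup H$ and

$$\int\big[(H-\theta)_++\eta\theta\big]\,d\mu\le\alpha\int H\,d\mu. \tag{5}$$

Equivalently,

$$\int\big[(1-2\eta)\theta-|\theta-H|\big]\,d\mu\ge(1-2\alpha)\int H\,d\mu. \tag{6}$$

If $\mu$ is uniform on a body containing the unit ball and $H=(1-\rho|x|)_+$, the reverse inequalities hold for every 1-Lipschitz $\theta\ge0$.

*Proof.* The equivalence follows from $|\theta-H|=2(H-\theta)_+-H+\theta$. If $\eta=0$, take $\theta=\sup H$. If $\rho=1$, take $\theta=H$. Otherwise write

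$$\int\big[(H-\theta)_++\eta\theta_+\big]\,d\mu=\max_{0\le\sigma\le1,\ 0\le\tau\le\eta}\int\big[\sigma H-(\sigma-\tau)\theta\big]\,d\mu .$$

Clipping $\theta$ to $[0,\sup H]$ does not increase the left side. Its infimum over 1-Lipschitz functions is therefore attained in that range, by the Arzelà–Ascoli theorem. The pairs $(\sigma,\tau)$ form a weak-* compact convex set. By the minimax theorem and Kantorovich–Rubinstein duality, the infimum equals

$$\max_{\sigma,\tau}\Big\{\int\sigma H\,d\mu-W_1(\sigma\mu,\tau\mu)\Big\},$$

where only pairs of equal mass contribute.

Fix such a pair, and let $T$ transport $\sigma\mu$ to $\tau\mu$ as in Section 3.2. In the uniform case, (2) gives

$$(T_s)_\#(\sigma\mu)\le(1-s+s\eta^{-1/d})^{-d}\mu.$$

In the log-concave case, (2) and the arithmetic–geometric mean inequality give

$$p_s(T_sx)\le\eta^sp(x)^{1-s}p(Tx)^s\le\eta^sp(T_sx).$$

So $(T_{1/\rho})_\#(\sigma\mu)\le\alpha\mu$ in both cases. Since $H(x)\le H(T_{1/\rho}x)+|x-Tx|$,

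$$\int\sigma H\,d\mu\le\alpha\int H\,d\mu+\int|x-Tx|\,\sigma\,d\mu .$$

As $a\downarrow1$, the last integral tends to $W_1(\sigma\mu,\tau\mu)$, by Hölder's inequality and comparison with a $W_1$-optimal plan. This proves (5).

For the reverse inequality, assume $\eta>0$ and let $B$ be the centered ball of radius $\alpha^{1/d}/\rho$. Since $\rho\alpha^{-1/d}=\rho-1+\eta^{-1/d}$, the ball $\eta^{-1/d}B$ lies in the unit ball. With Lebesgue measure in place of $\mu$, the left side of (5) is at least

$$\int_B\big[H(x)-\theta(x)+\theta(\eta^{-1/d}x)\big]dx\ge\int_B\big[H(x)-(\eta^{-1/d}-1)|x|\big]dx=\int_BH(\alpha^{-1/d}x)\,dx=\alpha\int H.\qquad\blacksquare$$

**Lemma 2.** Let $m(h)=\min(h,1-h)$. For every cube $Q$ and $\rho$-Lipschitz $H:Q\to[0,1]$, there is a 1-Lipschitz $\theta:Q\to[0,1]$ with

$$\int_Q|\theta-H|\le4(\rho-1)\int_Qm(H).$$

*Proof.* As above, the minimum of the left side equals the maximum of $\int(\sigma-\tau)H-W_1(\sigma,\tau)$ over $0\le\sigma,\tau\le1$ of equal mass.

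Suppose that $\delta=H(x)-H(x')>|x-x'|$, and put $x_s=(1-s)x+sx'$. Then

$$\int_0^1m(H(x_s))\,ds\ge\frac1{\rho|x-x'|}\int_{H(x')}^{H(x)}m(h)\,dh\ge\frac{\delta^2}{4\rho|x-x'|}\ge\frac\delta{4\rho}.$$

Also $\delta-|x-x'|\le(1-1/\rho)\delta$. Hence, for all $x,x'$,

$$H(x)-H(x')-|x-x'|\le4(\rho-1)\int_0^1m(H(x_s))\,ds.$$

Set $x'=Tx$ and integrate against $\sigma$. By (2), every interpolated density is at most one. Letting $a\downarrow1$ finishes the proof. ∎

### A.2 Proof of Theorem 1

Put $z(x,y)=\operatorname{dist}(y,F(x))$ and $H(x)=z(x,G(x))$. The function $H$ is $(\Lambda+\Lambda_0)$-Lipschitz. Applying Lemma 1 to $H/(k-\Lambda_0)$ gives a $(k-\Lambda_0)$-Lipschitz $\theta\ge0$ satisfying (6).

The discriminator $D=|z-\theta|$ is admissible. It equals $\theta$ when $z=0$, and is always at least $z-\theta$. Therefore

$$L_k(G)\ge\mathbb Ez(X,Y)+\mathbb E\big[(1-2\eta)\theta-|\theta-H|\big]\ge\mathbb Ez(X,Y)+(1-2\alpha)\,\mathbb EH.$$

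The inequality follows because $L_k(F)\le\mathbb Ez(X,Y)$.

For sharpness, take outputs in $[0,1]$ and $Y\in\{0,1\}$. Given an admissible $D$, set $\theta=\frac12(1+D(\cdot,0)-D(\cdot,1))$. This function is $k$-Lipschitz with values in $[0,1]$, and

$$D(x,y)\ge\max\{D(x,0)-y,\ D(x,1)-1+y\}=D(x,0)-\theta(x)+|y-\theta(x)|,$$

with equality at $y=0,1$. The terms that do not involve $y$ cancel in (1), and $|y-\theta(x)|$ is itself admissible. Hence

$$L_k(G)=\max_\theta\ \mathbb E\big[\,|\theta(X)-Y|-|\theta(X)-G(X)|\,\big], \tag{7}$$

where $\theta:\mathbb R^d\to[0,1]$ is $k$-Lipschitz.

Now take $k=1$, $F=0$, $X$ uniform on the unit ball, $\Pr(Y=1\mid X)=\eta$ and $G=(1-\rho|x|)_+$. By (7) and the last part of Lemma 1, equality holds. ∎

### A.3 Proof of Theorem 2

For a flat pair, $L_k$ is $b$ times the right side of (7). The upper bound follows from (4), and $v+b|y-\theta(x)|$ attains it. For measurable $A$, define

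$$V_A(G)=\min_\theta\int_A\big[\,|\theta-G|-(1-2\nu)|\theta-F|\,\big]\,d\mu,\qquad V_A^*=\sup_GV_A(G).$$

Then $L_k(G)/b=\mathbb E\nu-V_{\mathbb R^d}(G)$.

Let $A$ be the disjoint union of finitely many fixed sets $A_i$. Approximate each from inside by a compact set, and glue the functions $\theta$, and likewise the generators. The integrands are bounded, so, uniformly in $G$,

$$V_A(G)=\sum_iV_{A_i}(G)+o(1),\qquad V_A^*=\sum_iV_{A_i}^*+o(1). \tag{8}$$

Applying (8) to a set and its complement shows that a near-optimal family satisfies $V_A(G_k)=V_A^*-o(1)$ for every $A$.

Write $H=|G-F|$ and $\beta=2\alpha_\rho(\nu)-1$. We claim that, uniformly in $G$,

$$V_A(G)\le\int_A\beta H\,d\mu+o(1), \tag{9}$$

$$V_A^*\ge c_0\int_A\beta_+\,d\mu-o(1), \tag{10}$$

$$V_A(G)\le\tfrac12V_A^*+\int_A(H-\tfrac12)_+\,d\mu+o(1). \tag{11}$$

Step approximation of $(p\mathbf 1_A,\nu,F)$ changes every term by an arbitrarily small amount, uniformly in $k$ and $G$. By (8), we may thus assume that $A$ is a cube on which $p,\nu,F$ are constant. By symmetry, take $F=0$.

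Inequality (9) is (6) after rescaling.

For (10), use $G=0$ if $\beta\le0$. Otherwise tile $A$, up to a vanishing fraction, by cubes of side $2/k$, and place a translate of $(1-\rho k|x|)_+$ at the center of each. Its mean over a tile is $c_0$, and the last part of Lemma 1 applies on each tile. Off the tiles, the integrand is nonnegative.

For (11), let $G'=\min(G,\frac12)$. Then $V_A(G)\le V_A(G')+\int_A(H-\frac12)_+d\mu$. Split $A$ into $2^d$ equal cubes $A_i$, and let $S_i$ be the homothety of ratio $\frac12$ taking $A$ to $A_i$. The function $2G'\circ S_i$ is an admissible generator. If $\theta$ is admissible, so is $\frac12\theta\circ S_i^{-1}$. Changing variables gives

$$V_{A_i}(G')\le2^{-d-1}V_A(2G'\circ S_i)\le2^{-d-1}V_A^*.$$

Summing and using (8) proves (11).

For (a), take $A=\{\nu\le\eta\}$ with $\eta<\eta_0$. On this set $\beta$ is bounded above by a negative constant, so (9) and (10) force $\int_A|G_k-F|\,d\mu\to0$. Then let $\eta\uparrow\eta_0$.

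For (b), we have $\beta>0$ on $\{\nu>\eta_0\}$. By (9) and (10),

$$\liminf_k\int_A\beta\,(|G_k-F|-c_0)\,d\mu\ge0$$

for every measurable subset $A$ of this region. Every weak-* limit point of $|G_k-F|$ is therefore at least $c_0$ there, which is the first bound. The second follows from (10), (11) and $(H-\frac12)_+\le\frac12\mathbf 1_{H>1/2}$. ∎

### A.4 Localization and proof of Theorem 3

For a number $\nu\in[0,\frac12]$, define

$$\ell(\nu)=\max_u\big\{(1-\nu)f(u)+\nu f(u+b)+g(u)\big\}.$$

By concavity and (4), the expression in braces is nondecreasing for $u\le-b$ and nonincreasing for $u\ge0$. Fix a maximizer $u_\nu\in[-b,0]$.

A *local discriminator* is a function $\varphi(x,z)$, with $z\in[0,1]$, that is $b$-Lipschitz for $|x-x'|+|z-z'|$. Put

$$J_\nu(\varphi,H)(x)=(1-\nu)f(\varphi(x,0))+\nu f(\varphi(x,1))+g(\varphi(x,H(x)))-\ell(\nu).$$

**Lemma 3 (Localization).** Fix $\rho$ and $\eta<\frac12$.

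(i) Suppose that there is $c>0$ with the following property. For every $\nu\le\eta$, cube $Q$ of side $R$ and $\rho$-Lipschitz $H:Q\to[0,1]$, some local discriminator with $|\varphi|\le2b$ satisfies

$$\int_QJ_\nu(\varphi,H)\ge c\int_QH-o(R^d)$$

as $R\to\infty$, uniformly in $H$. Then $\eta^*(\rho)\ge\eta$.

(ii) Suppose that some $\rho$-Lipschitz $H:Q\to[0,1]$ vanishes on the boundary of a cube $Q$ and has $\sup_\varphi\int_QJ_\eta(\varphi,H)<0$. Then $\eta^*(\rho)\le\eta$.

*Proof.* Write $H=\|G-F\|$. The conditional excess error lies between $(1-2\nu)H$ and $H$. So, under the noise bound, consistency is equivalent to $\mathbb EH\to0$.

(i) With $u=D(x,G(x))$, the conditional objective is at most

$$(1-\nu)f(u+bH)+\nu f(u+b)+g(u).$$

This too is maximized in $[-b,0]$, so $L_k(G)\le\mathbb E\ell(\nu)+C\,\mathbb EH$. Approximating $F$ by Lipschitz maps gives $\limsup_k\inf_GL_k(G)\le\mathbb E\ell(\nu)$.

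For a lower bound, take a step approximation. On each cube, apply the hypothesis to $\|G-F'\|$ in the variable $kx$, and use $D(x,y)=\varphi(kx,\|y-F'\|)$. Gluing yields

$$L_k(G)\ge\mathbb E\ell(\nu)+c\,\mathbb EH-C\varepsilon-o(1),$$

uniformly in $G$. Hence $\mathbb EH\to0$ along near-optimal families.

(ii) Let $X$ be uniform on the unit cube. Independently, let $Y=e_2$ with probability $\eta$ and $Y=e_1$ otherwise. Extend $H$ periodically and take $G(x)=(1-H(kx))e_1+H(kx)e_2$. Summing over complete cells gives $\limsup_k\inf_GL_k(G)<\ell(\eta)$. Incomplete cells are negligible, since the conditional objective is at most $b$.

On the other hand, $D=u_\eta+b\|y-e_1\|$ shows that $L_k(G)\ge\ell(\eta)-C\,\mathbb E\|G-e_1\|$ for all $G$. So no near-optimal family is consistent. ∎

*Proof of Theorem 3.* For a flat pair, $\ell(\nu)=b\nu$. The choice $\varphi=v+b|z-\theta|$ gives

$$J_\nu=b\big[(1-2\nu)\theta-|\theta-H|\big].$$

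By (6), Lemma 3(i) applies for $\eta<\eta_0$. For $\eta>\eta_0$, Lemma 3(ii) applies to $(1-\rho|x|)_+$ on $[-1,1]^d$, by (4), (7) and the last part of Lemma 1.

An $\ell^r$ constraint shrinks the discriminator class, but retains $u_\eta+b\|y-e_1\|$ and permits gluing. So the upper bound persists, and Lemma 3(i) holds for local discriminators satisfying the new constraint. Apply (5) to $2H$ and set

$$\varphi=b\max\{z,(2\theta-z)/3\}.$$

This is $b$-Lipschitz even for $\max(|x-x'|,|z-z'|)$, and

$$\int_QJ_\nu\ge\frac b3\int_Q\big[H-2(2H-\theta)_+-2\nu\theta\big]\ge\frac b3\big(1-4\alpha_{2\rho}(\nu)\big)\int_QH.$$

The coefficient is positive when $\nu<(1+2\rho(4^{1/d}-1))^{-d}$. This number is at least $16^{-\rho}$ by Bernoulli's inequality. ∎

### A.5 Proof of Theorem 4

**Part (a).** Since $f'(0)=1$ and $f(u)<u$ for $u\ne0$, the function $f$ is not affine on any interval $[u,u+b]$ with $u\in[-b,0]$. By concavity, monotonicity and compactness, there are $c_1,c_2>0$ such that, for these $u$ and all $h\in[0,1]$,

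$$f(u+bh)\ge(1-h)f(u)+hf(u+b)+c_1m(h),\qquad f(u+b)-f(u)\ge c_2.$$

Take $\theta$ from Lemma 2 and $\varphi=u_\nu+b|z-\theta|$. Replacing $\theta$ by $H$ changes $J_\nu$ by at most $C|\theta-H|$, where $C$ depends only on $f,g,b$. Thus

$$J_\nu\ge c_2(1-2\nu)H+c_1m(H)-C|\theta-H|.$$

If $4C(\rho-1)\le c_1$, Lemma 3(i) applies for every $\eta<\frac12$.

**Bounds on $\kappa$.** From here on, constants may also depend on $d$. The function $\Gamma$ is Lipschitz, and is concave and nondecreasing in $t$. In $h$, it starts at zero, is nondecreasing up to $t/2$, and is nonincreasing afterwards. The functions $\Theta$ and $M$ are convex and nondecreasing. If $H$ is 1-Lipschitz and $\bar t=2\max H$, then

$$N_H(\bar t)\ge g(-b)\int H,\qquad \bar t^{\,d+1}\le C\int H,\qquad M(\bar t)\le C\bar t^{\,d+1}. \tag{12}$$

Since $g(-b)>0$, we get $\kappa>0$.

Since $\Theta(1)=f(b)>0$, there is $t_1<1$ with $M(t_1)>0$. As $\Gamma(1,t_1)<0$, we have $N_{H_r}(t_1)<0$ for large $r$. By monotonicity, $N_{H_r}-\lambda M<0$ on $[0,2]$ once $\lambda$ is large. So $\kappa<\infty$.

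Finally, $\Gamma(h,t)\le b(h-(2h-t)_+)$ and $\Theta(t)\ge bf'(b)t$. Therefore

$$N_{H_1}(t)-\lambda M(t)\le\frac{b\,\omega_d}{d+1}\Big[1-2(1-t/2)^{d+1}-\lambda f'(b)\,t^{d+1}\Big].$$

When $f'(b)>0$, the maximum of the bracket is $1-2\big(1+\frac12(\lambda f'(b))^{-1/d}\big)^{-d}$. Hence

$$\kappa f'(b)\le\kappa_1:=\big(2(2^{1/d}-1)\big)^{-d}. \tag{13}$$

Since $\rho^d\eta_0(\rho)\to(2^{1/d}-1)^{-d}$, part (c) follows from (b) and (13).

**Part (b), upper bound.** Fix $\lambda>\kappa$ and $r$ with $\max_t(N_{H_r}-\lambda M)<0$. Put $\eta=\lambda\rho^{-d}$, $Q=[-2,2]^d$ and $H(x)=H_r(\rho x)$. We claim that Lemma 3(ii) applies for large $\rho$. Otherwise there are local discriminators $\varphi_\rho$, along a sequence $\rho\to\infty$, with

$$\rho^d\int_QJ_\eta(\varphi_\rho,H)\ge-o(1). \tag{14}$$

On the support of $H$, which has volume $O(\rho^{-d})$, we have $J_\eta\le b$. Elsewhere, with $u=\varphi_\rho(x,0)$,

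$$J_\eta\le(1-\eta)f(u)+\eta f(u+b)+g(u)-\ell(\eta)\le0.$$

The middle expression is concave in $u$ and converges locally uniformly to $f+g$, whose only maximizer is $0$. For each $\delta>0$ it is therefore eventually below a negative constant on $|u|\ge\delta$. Together with (14) and the Lipschitz bound, this forces $\varphi_\rho(\cdot,0)\to0$ uniformly. Pass to a subsequence along which $\varphi_\rho\to\varphi$ uniformly.

Since $f+g\le0$ and $\ell(\eta)\ge\eta f(b)$, we have everywhere

$$J_\eta\le\eta\big[f(\varphi_\rho(x,1))-f(u)-f(b)\big]+g(\varphi_\rho(x,H))-g(u).$$

Substituting in (14) and passing to the limit gives

$$0\le\lambda\int_Q\big[f(\varphi(x,1))-f(b)\big]dx+\int g\big(\varphi(0,H_r(x))\big)dx.$$

Write $\varphi(0,1)=b-bt$ with $t\in[0,2]$. The Lipschitz bound gives

$$\varphi(x,1)\le b-b(t-|x|)_+,\qquad \varphi(0,h)\ge b\max(-h,h-t).$$

Hence $0\le N_{H_r}(t)-\lambda M(t)$, a contradiction.

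For the lower bound we first treat a single island of arbitrary shape.

**Lemma 4.** Let $0<\lambda<\kappa$. There is $c>0$ such that, for every compactly supported 1-Lipschitz $H:\mathbb R^d\to[0,1]$, some $t\in[0,2\max H]$ satisfies

$$N_H(t)-\lambda M(t)\ge c\int H.$$

*Proof.* Fix $\lambda'\in(\lambda,\kappa)$ and assume $\bar h=\max H>0$. Let $a(h)$ be the radius of a ball with the same volume as $\{H>h\}$. By the Brunn–Minkowski inequality and the Lipschitz bound, $a(h)+h$ is nonincreasing and at least $\bar h$ on $[0,\bar h)$.

For $t\in[0,2]$, let $\mathcal R(t)$ be the set of $r\in[\bar h,a(0)]$ such that

$$a(h)\ge(r-h)_+\ \text{ for }0\le h<t/2,\qquad a(h)\le(r-h)_+\ \text{ for }t/2<h<1.$$

This is an interval. It contains $a(t/2)+t/2$ if $t/2<\bar h$, and contains $\bar h$ otherwise. Let

$$\mathcal T(r)=\{t\in[0,2]:N_{H_r}(t)\ge\lambda'M(t)\}.$$

This is an interval by concavity, and is nonempty because $\lambda'<\kappa$. Both correspondences have closed graphs. Kakutani's fixed-point theorem gives a pair with $r\in\mathcal R(t)$ and $t\in\mathcal T(r)$.

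We have $N_H(t)=\omega_d\int_0^1\partial_h\Gamma(h,t)\,a(h)^d\,dh$. The signs of $\partial_h\Gamma$ on the two sides of $t/2$ therefore give

$$N_H(t)\ge N_{H_r}(t)\ge\lambda'M(t).$$

We may assume $t\le\bar t=2\bar h$, since $N_H$ is constant beyond $\bar t$.

It remains to gain a margin. From $M(t)=\omega_d\int_0^t\Theta'(s)(t-s)^d\,ds$ we get $0\le M''\le C\bar t^{\,d-1}$ on $[0,\bar t]$. Hence $(M')^2\le2C\bar t^{\,d-1}M$, and $\sqrt M$ is $C'\bar t^{\,(d-1)/2}$-Lipschitz there. For $t'=t+s(\bar t-t)$ with $0<s<1$, concavity and (12) give

$$N_H(t')\ge(1-s)\lambda'M(t)+s\,g(-b)\int H,\qquad \lambda M(t')\le\frac{\lambda+\lambda'}2M(t)+C''s^2\int H.$$

A sufficiently small $s$, independent of $H$, proves the lemma. ∎

**Part (b), lower bound.** Fix $0<\lambda<\kappa$ and put $\eta=\lambda\rho^{-d}$. Let $H:\mathbb R^d\to[0,1]$ be $\rho$-Lipschitz with compact support, and let $I=\int H$. For all large $\rho$, we construct a 1-Lipschitz $\theta:\mathbb R^d\to[0,2]$ such that

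$$\int\big[\Gamma(H,\theta)-\eta\Theta(\theta)\big]\ge c_3I,\qquad \eta\int\theta\le CI, \tag{15}$$

with $c_3>0$ and $C$ independent of $\rho$ and $H$.

*Step 1: choosing a level.* Let $\delta>0$ be small, and let $o_\delta$ denote quantities that tend to zero with $\delta$, uniformly in $H$ and large $\rho$. Since $\int_0^\infty|\{H>\varepsilon/2\}|\,d\varepsilon=2I$, some $\varepsilon\in[\delta e^{-2/\delta},\delta]$ satisfies

$$\varepsilon\,|\{H>\varepsilon/2\}|\le\delta I. \tag{16}$$

*Step 2: the part below $\varepsilon$.* By (13), we can fix $\tilde\lambda$ with $\lambda f'(b)<\tilde\lambda<\kappa_1$. Put $\tilde\eta=\tilde\lambda\rho^{-d}$. Then

$$\alpha_{2\rho}(\tilde\eta)\to\big(1+\tfrac12\tilde\lambda^{-1/d}\big)^{-d}<\tfrac12 .$$

Apply (5) to $2\min(H,\varepsilon)$ on a large ball. Take the minimum of the resulting function with $(2\varepsilon-\operatorname{dist}(x,\operatorname{supp}H))_+$ and extend it by zero. This gives a 1-Lipschitz $\theta_0$ with values in $[0,2\varepsilon]$ and

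$$\int\big[(2\min(H,\varepsilon)-\theta_0)_++\tilde\eta\theta_0\big]\le(1-c')\int\min(H,\varepsilon),$$

for a fixed $c'>0$. In particular, $\eta\int\theta_0\le CI$.

Since $g'(0)=-1$, we have $\Gamma(h,t)\ge b(h-(2h-t)_+)-o_\delta h$ for $h\le\delta$. Since $\Theta'(0)=bf'(b)$, we have $\eta\Theta(t)\le b\tilde\eta t$ for $t\le2\delta$ when $\delta$ is small. With (16), these give

$$\int_{\{H\le\varepsilon\}}\Gamma(H,\theta_0)-\eta\int\Theta(\theta_0)\ge bc'\int\min(H,\varepsilon)-o_\delta I. \tag{17}$$

*Step 3: the part above $\varepsilon$.* Let $Z$ be a maximal subset of $\{H>\varepsilon\}$ with pairwise distances at least $\varepsilon/\rho$. The open balls of radius $\varepsilon/(2\rho)$ around its points are disjoint and lie in $\{H>\varepsilon/2\}$. By (16), $\eta|Z|\le C_\delta I$.

The open balls of radius $\varepsilon/\rho$ around $Z$ cover $\{H>\varepsilon\}$. Let $U_1,U_2,\dots$ be the components of their union, with $n_j$ centers in $U_j$. Each function $H^{(j)}=(H-\varepsilon)_+\mathbf 1_{U_j}$ is $\rho$-Lipschitz. Lemma 4 and (12), applied to $H^{(j)}(\cdot/\rho)$, give $t_j\le2$ with

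$$\int\Gamma(H^{(j)},t_j)-\eta M(t_j)\ge c\int H^{(j)},\qquad \eta t_j^{d+1}\le C\int H^{(j)}. \tag{18}$$

Put $\theta_j=(t_j-\operatorname{dist}(x,U_j))_+$. For $s\le2$, the $s$-neighborhood of $U_j$ has volume at most $\omega_ds^d+Cn_j/\rho$. To see this, add its balls one at a time along a spanning tree with edges shorter than $2\varepsilon/\rho$. Each ball after the first adds volume $O(1/\rho)$. Integrating over level sets,

$$\int\Theta(\theta_j)\le M(t_j)+Cn_j/\rho,\qquad \int\theta_j\le Ct_j^{d+1}+Cn_j/\rho. \tag{19}$$

*Step 4: combining the parts.* Let $\theta=\max_{j\ge0}\theta_j$. Then $\Theta(\theta)\le\sum_j\Theta(\theta_j)$. On $U_j\cap\{H>\varepsilon\}$ we have $\Gamma(H,\theta)\ge\Gamma(H^{(j)},t_j)-C\varepsilon$. Combining (16)–(19),

$$\int\big[\Gamma(H,\theta)-\eta\Theta(\theta)\big]\ge\big(\min(bc',c)-o_\delta-C_\delta/\rho\big)I,\qquad \eta\int\theta\le(C+C_\delta/\rho)I.$$

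Choosing $\delta$ small and then $\rho$ large proves (15).

*Step 5: the local discriminator.* For $\nu\le\eta$, set $\varphi=u_\nu+b\max(-z,z-\theta)$. Then

$$J_\nu=g\big(u_\nu+b\max(-H,H-\theta)\big)-g(u_\nu)-\nu\big[f(u_\nu+b)-f(u_\nu+b-b\theta)\big].$$

As $\rho\to\infty$, we have $u_\nu\to0$ uniformly in $\nu\le\eta$, because $0$ is the only maximizer of $f+g$. The derivatives $f',g'$ are uniformly continuous on bounded sets, and $|\max(-H,H-\theta)|\le H$. Hence

$$J_\nu\ge\Gamma(H,\theta)-\eta\Theta(\theta)-o(1)(H+\eta\theta).$$

By (15), $\int J_\nu\ge\frac12c_3I$ for large $\rho$.

Finally, a $\rho$-Lipschitz $H:Q\to[0,1]$ on a cube of side $R$ extends to one supported within distance $1/\rho$ of $Q$. On this collar $J_\nu$ is bounded, and beyond it $J_\nu\le0$. So

$$\int_QJ_\nu\ge\tfrac12c_3\int_QH-O(R^{d-1}).$$

Lemma 3(i) gives $\eta^*(\rho)\ge\lambda\rho^{-d}$ for large $\rho$, which completes (b). ∎

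### A.6 Proof of Theorem 5

Put $a=\sqrt{2K/\rho}$ and $w=a/K\le1$. Choose a Lipschitz $\tilde q:\mathbb R^d\to\Delta$ with $\mathbb E\|\tilde q-q\|\le\delta$.

Divide the circle $\mathbb R/\mathbb Z$ into consecutive arcs of lengths $\tilde q_1(x),\dots,\tilde q_K(x)$. Let $G_j(x)$ be the fraction of the window $[kx_1/a,\ kx_1/a+w]$ that lies in arc $j$. The Lipschitz constant of $G$ is at most $k/(aw)+O(1)=\rho k/2+O(1)$, so $G$ is admissible for large $k$. By (4), $L_k(G)/b$ is at most the cost of transporting one joint law to the other in the metric $k|x-x'|+\|y-y'\|$.

Tile $\mathbb R^d$ by cubes of side $a/k$, and first suppose that $p$ and $q=\tilde q$ are constant on each. Replace $G(x)$ by the label of the arc containing $kx_1/a$. This changes $G$ on a fraction at most $Kw=a$ of each cube. Then spread each label across its cube along the first coordinate, at cost at most $a$. The total cost is at most $2a$.

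In general, averaging $p$ and $pq$ over the cubes changes the joint laws by $o(1)$ in total variation and preserves the mass of each cube. Each cube times $\Delta$ has diameter at most $a\sqrt d+1$, so this costs $o(1)$. Replacing $\tilde q$ by the averaged class probabilities costs $O(\delta)+o(1)$. Letting $\delta\to0$, we obtain

$$\limsup_k\ \inf_GL_k(G)\le2ab.$$

Now let $\phi(x,y)$ be either $\langle\tilde q(x),y\rangle$ or $1-\max_jy_j$. Both take values in $[0,1]$, and $b\phi$ is admissible for large $k$. Write

$$\xi=\big|\mathbb E\phi(X,Y)-\mathbb E\phi(X,G_k(X))\big|.$$

For the first choice, $\xi=|\operatorname{err}(G_k)-\operatorname{err}_{\rm NN}|+O(\delta)$. For the second, $\xi=\mathbb E[1-\max_jG_{k,j}]$.

For a flat pair, the discriminators $v+b\phi$ and $v+b(1-\phi)$ give $L_k(G_k)\ge b\xi$. Thus $\limsup_k\xi\le2a\le3\sqrt{K/\rho}$.

For a curved pair, the discriminators $\pm t\phi$ with $0<t\le b$ give $L_k(G_k)\ge t\xi-r(t)$, where $r(t)=o(t)$ depends only on $f,g$. We may then take

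$$\varepsilon(\rho)=\inf_{0<t\le b}\frac{2ab+r(t)}{t},$$

which tends to zero as $\rho\to\infty$. Letting $\delta\to0$ finishes the proof. ∎
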